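# Exact Breakdown Points and Outlier Patterns of Weighted Repeated Medians

Claude

*Autonomous unpublished manuscript*

We determine which sets of outlying responses can break down a weighted repeated median line. The criterion holds for arbitrary positive weights and every fixed design with at least two distinct points, replications included, when weighted medians are defined by the midpoint rule. It shows that the breakdown point equals the exact fit point, and it yields their common value by a greedy algorithm in polynomial time. Previously, only bounds were available for general weights, and only for distinct design points. For such designs we show that the slope breaks down either at the known lower bound or one observation later. We also extend the known formula for monotonic and symmetric bell-shaped weights to filters with arbitrary delay, and correct it in one exceptional case.

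KEY WORDS: Robust regression; Breakdown point; Exact fit; Signal extraction; Replicated design.

## 1 Introduction

A robust filter is usually chosen by asking how many outliers in a window it can ignore. If the observations are weighted, the answer also depends on where the outliers are. We therefore want to know both the smallest harmful number of outliers and whether a given pattern, such as two neighbouring patches, is harmful.

Siegel's (1982) repeated median (RM) fits a line with asymptotic breakdown point 50%. Davies, Fried and Gather (2004) use it for signal extraction. Fried, Einbeck and Gather (2005, 2007; hereafter FEG) introduce the weighted repeated median (WRM), which localizes the fit. For distinct design points they bound its breakdown and exact fit points from below and above. They state that the lower bound is attained for monotonic and for symmetric bell-shaped weights, and give an example in which it is not attained. To our knowledge these are the best results available for the WRM.

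More is known for $L_1$-regression in a fixed design. Its breakdown point is characterized by He, Jurečková, Koenker and Portnoy (1990), Ellis and Morgenthaler (1992) and Mizera and Müller (1999). Giloni and Padberg (2004) compute it by mixed-integer programming, and Giloni and Simonoff (2005) treat locally weighted fits. These analyses rest on a convex objective function, whereas the WRM is defined by nested medians. For designs with replications, Müller (1995) bounds the breakdown point of all regression equivariant estimators from above.

In this paper we replace the bounds of FEG by an exact result, and drop the assumption of distinct design points. Throughout, the design and the weights are fixed and only responses are contaminated. We show that outliers can carry the slope away if and only if there is a clean design point, a *pivot*, about which they can tilt the line. Tilting about a clean point is the device used by FEG for their upper bound. What is new is the exact condition for it to succeed, and the proof that no other attack does better.

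Section 2 fixes the notation and recalls the known bounds. Section 3 characterizes the harmful patterns and derives the breakdown point. Section 4 treats filters and gives examples, and Section 5 concludes.

## 2 Weighted repeated medians in a fixed design

### 2.1 Weighted medians

Given finitely many values with positive weights, let $z^-$ be the smallest $z$ such that the values $\le z$ carry at least half of the total weight. Let $z^+$ be the smallest $z$ such that they carry more than half. The interval $[z^-,z^+]$ is the set of minimizers of the weighted $L_1$-distance. As in FEG, the weighted median (WM) is its midpoint, and $w\diamond z$ indicates that $z$ has weight $w$.

A WM commutes with affine maps, and it changes by at most $\delta$ if every value does. It is positive if the positive values carry more than half of the weight, and it can be positive only if they carry at least half.

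### 2.2 The estimator

Consider a window with design points $x_1\le\dots\le x_n$ and responses $y=(y_1,\dots,y_n)$. Denote the distinct design points by $t_1<\dots<t_m$, where $m\ge2$. We say that observation $i$ is at *site* $g$ if $x_i=t_g$.

Let $a_1,\dots,a_n>0$ be the weights for the slope (the $\tilde w_i$ of FEG) and $w_1,\dots,w_n>0$ those for the level. The WRM at a target point $x$ is given by

$$b_j(y)=\operatorname*{med}_{i:\,x_i\ne x_j}a_i\diamond\frac{y_i-y_j}{x_i-x_j},\qquad \tilde\beta(y)=\operatorname*{med}_j\ a_j\diamond b_j(y),$$

$$\tilde\mu(y)=\operatorname*{med}_i\ w_i\diamond\big(y_i-(x_i-x)\tilde\beta(y)\big).$$

Pairs at the same site are omitted, as in Sen (1968). For $m=n$ this is the estimator of FEG.

We write $a(J)=\sum_{i\in J}a_i$, and similarly $w(J)$. The total slope weight is $W$. Its parts at, left of and right of site $g$ are $W_g$, $W_{<g}$ and $W_{>g}$. The difference

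$$\Delta_g=W_{>g}-W_{<g}$$

is strictly decreasing in $g$. We often use the *reflection* $(x_i,y_i)\mapsto(-x_i,-y_i)$, which interchanges left and right and preserves all pairwise slopes.

### 2.3 Known bounds

Let $a_{[1]}\ge\dots\ge a_{[n]}$ be the ordered slope weights and $A_k=a_{[1]}+\dots+a_{[k]}$. Put

$$k_s=\min\{k\ge1:\ 2A_k+a_{[k+1]}\ge W\},\qquad k_s'=\min\{k\ge 1:\ 2A_k-a_{[1]}\ge W\}.$$

Let $k_l$ be the smallest number of level weights summing to at least half of their total.

For $m=n$, Proposition 1 of FEG places the breakdown and exact fit points of $(\tilde\mu,\tilde\beta)$ between $\min\{k_s,k_l\}/n$ and $\min\{k_s'-1,k_l\}/n$. Their Proposition 2 asserts equality with the lower bound for monotonic or symmetric bell-shaped weights. These numbers refer to the 2005 preprint.

The two bounds differ by at most one observation if $w_i=a_i$, but in general they can be uninformative. For $n=2q+1$, equal level weights, one slope weight $2q-1$ and all others equal to 1, they are $1/n$ and $q/n$.

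## 3 Analytical properties

### 3.1 Breakdown and exact fit

Let $T$ be $\tilde\beta$, $\tilde\mu$ or the pair $(\tilde\mu,\tilde\beta)$. The breakdown point of $T$ at $y$ is the smallest fraction of responses whose replacement can make $T$ unbounded (Donoho and Huber 1983). The exact fit point is the smallest fraction whose replacement can change $T$ when the original data lie on a line (Rousseeuw and Leroy 1987).

We say that $I\subset\{1,\dots,n\}$ *breaks* $T$ if $T(e)\ne0$ for some $e\in\mathbb R^n$ vanishing outside $I$.

**Lemma 1** *If $I$ breaks $T$, then for every $y$ the responses in $I$ can be replaced so as to make $T$ arbitrarily large in norm. Otherwise this is impossible for every $y$. The breakdown point and the exact fit point of $T$ both equal $\min\{|I|: I\text{ breaks }T\}/n$.*

**Proof of Lemma 1.** Changing every response by at most $\delta$ changes every pairwise slope by at most $2\delta/\min_g(t_{g+1}-t_g)$. As in Section 3.3 of FEG, it follows that $T$ is Lipschitz continuous, with constant $\Lambda$ say. Since $T$ is scale equivariant,

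$$\|T(y+Me)-M\,T(e)\|\le\Lambda\max_i|y_i|$$

for all $e$ and $M$. This gives the first two assertions and the breakdown point. For the exact fit point, regression equivariance reduces any line to $y=0$. □

### 3.2 Outlier patterns causing breakdown

Fix a proper subset $I$ of $\{1,\dots,n\}$. Its members are the *outliers*, and the members of its complement $C$ are *clean*. Put $o=a(I)$ and $c=a(C)$. Subscripts restrict these sums to sites; for instance, $c_{>g}$ is the clean weight to the right of site $g$. Let

$$D=c-o,\qquad d_g=c_g-o_g .$$

Finally, let $l$ and $r$ be the smallest and the largest clean design point, and put $\bar x=(l+r)/2$.

Site $g$ is a *lower barrier* if

$$2c_{>g}>W-W_g,\qquad\text{or}\qquad 2c_{>g}=W-W_g\ \text{ and }\ t_g\ge\bar x .$$

It is an *upper barrier* if

$$2c_{<g}>W-W_g,\qquad\text{or}\qquad 2c_{<g}=W-W_g\ \text{ and }\ t_g\le\bar x .$$

Reflection interchanges the two kinds. Let $u$ be the largest lower barrier and $v$ the smallest upper barrier, with $u=1$ and $v=m$, respectively, if there is none. Site $p$ is a *pivot* of $I$ if

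$$u\le p\le v,\qquad c_p>0,\qquad d_p\ge D. \tag{1}$$

The last condition says that the outliers carry at least half of the weight outside site $p$, because

$$d_p-D=2(o-o_p)-(W-W_p). \tag{2}$$

Using cumulative sums, all pivots can be found in $O(n)$ operations. Our main result is the following.

**Proposition 1** *Consider arbitrary positive weights and a fixed design with at least two sites. Let $I$ be a proper subset of $\{1,\dots,n\}$.*

*a) $I$ breaks $\tilde\beta$ if and only if it has a pivot. If $p$ is a pivot, then $\tilde\beta(e)>0$ for some $e$ which is negative at the outliers left of $t_p$, positive at those right of $t_p$, and zero elsewhere.*

*b) $I$ breaks $(\tilde\mu,\tilde\beta)$ if and only if it has a pivot or $w(I)\ge w(C)$.*

We need two lemmas. Since $W-W_g=c_{<g}+c_{>g}+o-o_g$, we have

$$\begin{aligned}c_{>g}&\ge c_{<g}+o-o_g&&\text{at a lower barrier},\\ c_{<g}&\ge c_{>g}+o-o_g&&\text{at an upper barrier}.\end{aligned}\tag{3}$$

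**Lemma 2**

*a) If $2c_{>g}\ge W-W_g$, then $\Delta_g\ge0$. If $2c_{<g}\ge W-W_g$, then $\Delta_g\le0$. In particular, $u\le v$.*

*b) Let $c_p>0$ and $d_p\ge D$. A site without outliers is not a lower barrier if it is right of $p$, and not an upper barrier if it is left of $p$.*

*c) If $D\le0$, then $I$ has a pivot, or some site is a barrier of both kinds and contains all of $I$.*

**Proof of Lemma 2.** a) Use $c_{>g}\le W_{>g}$, $c_{<g}\le W_{<g}$ and the strict monotonicity of $\Delta_g$.

b) For $g>p$ with $o_g=0$ we have $c_{>g}\le c-c_p\le o<c_{<g}+o$, which is incompatible with the first line of (3). The other case follows by reflection.

c) If $g$ is a barrier of both kinds, adding the two lines of (3) gives $o=o_g$. Assume that there is no such site and no pivot. A site in $[u,v]$ with $d_p\ge0$ would satisfy (1), so $d_p<0$ throughout $[u,v]$. We distinguish three cases.

If there are no barriers, all $d_g$ are negative. Then $D=\sum_gd_g\le d_p$ for every $p$, and any site with a clean observation is a pivot.

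If there are only lower barriers, then $u<m=v$, since $c_{>u}>0$. By (3), $\sum_{g>u}d_g=c_{>u}-o_{>u}\ge0$. The case of only upper barriers is symmetric.

If both kinds occur, then $u<v$. Adding (3) for $u$ and for $v$ gives $d_u+d_v+2\sum_{u<g<v}d_g\ge0$.

Each case yields a contradiction. □

**Lemma 3** *Let $e$ vanish outside $I$. If $j$ is at a lower barrier and $e_j>0$, or at an upper barrier and $e_j<0$, then $b_j(e)\le0$.*

**Proof of Lemma 3.** By reflection it suffices to treat a lower barrier $g$. The slopes from $j$ to the clean observations on its right are at most $-e_j/(r-t_g)<0$. If they carry more than half of $W-W_g$, we are done.

Otherwise they carry exactly half, and $t_g\ge\bar x$, so that $t_g-l\ge r-t_g>0$. The slope to a clean observation at $l$ is $e_j/(t_g-l)$. For the inner median of $j$ we obtain $z^-\le-e_j/(r-t_g)$ and $z^+\le e_j/(t_g-l)$. Hence $z^-+z^+\le0$. □

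**Proof of Proposition 1.** a) *Sufficiency.* Let $p$ be a pivot. By reflection we may assume $\Delta_p\ge0$. For large $M>1$ put

$$e_i=\begin{cases}M^{g},& i\in I\text{ at site }g>p,\\ -M^{2m-g},& i\in I\text{ at site }g<p,\\ 0,&\text{otherwise.}\end{cases}$$

On the set formed by the outliers and the observations at site $p$, these values increase strictly from site to site. We show that $b_j(e)>0$ for every $j$ in this set.

If $j$ is at site $p$, all its slopes are non-negative. The positive ones have weight $o-o_p\ge(W-W_p)/2$ by (2). Hence $z^-\ge0$ and $z^+>0$.

If $j\in I$ is at a site $g<p$, its slopes are positive except for those to clean observations on its left. Since $\Delta_g>0$, Lemma 2a) shows that the exceptions carry less than half of the weight.

If $j\in I$ is at a site $g>p$, its slopes are positive except for those to clean observations on its right. As $g$ is not a lower barrier, either the exceptions carry less than half of the weight, and we are done, or they carry exactly half and $t_g<\bar x$. In the latter case $z^-=-M^g/(r-t_g)$, and $z^+$ is the smallest positive slope.

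Divide the positive slopes by $M^g$ and let $M\to\infty$. Those to outliers at sites $>g$ or $<p$ tend to infinity. Any other one leads to a clean observation or to an outlier at a site in $[p,g)$, and it tends to $1/(t_g-x_i)$. Here $l\le x_i<t_g$, because $l\le t_p$. Therefore

$$\liminf_{M\to\infty}\frac{2b_j(e)}{M^g}\ge\frac1{t_g-l}-\frac1{r-t_g}>0 .$$

For large $M$, the positive inner medians thus have weight at least $W_p+o-o_p\ge(W+W_p)/2>W/2$. Hence $\tilde\beta(e)>0$.

*Necessity.* Suppose that $I$ has no pivot, but that $\tilde\beta(e)\ne0$ for some $e$ vanishing outside $I$. Replacing $e$ by $-e$ if necessary, we have $\tilde\beta(e)>0$. Then $P=\{j:b_j(e)>0\}$ satisfies $a(P)\ge W/2$.

A clean observation has non-zero slopes only to outliers. If it belongs to $P$, its site $p$ therefore satisfies $d_p\ge D$ by (2). Since there is no pivot, $p<u$ or $p>v$. Let $B_-$ and $B_+$ be the total weights of the clean members of $P$ at sites $<u$ and $>v$, respectively. With $F=a(I\setminus P)$, the inequality $a(P)\ge W/2$ reads

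$$2F\le2(B_-+B_+)-D. \tag{4}$$

Assume $B_->0$, and choose a site $p<u$ with a clean member of $P$. Then $u>1$, so $u$ is a lower barrier. All clean observations at site $p$ have the same inner median, whence

$$D\le d_p\le c_p\le B_- . \tag{5}$$

Let $F_-$ be the weight of the observations at site $u$ with $e_j>0$. The other outliers at site $u$ do not give positive slopes from a clean observation at site $p$. Consequently $2\{o-o_p-(o_u-F_-)\}\ge W-W_p$. By (2) and (5), this yields

$$2(o_u-F_-)\le d_p-D\le B_--D .$$

On the other hand, (3) gives

$$o_u\ge c_{<u}+o-c_{>u}=2c_{<u}+c_u-D\ge2B_--D .$$

Combining the two inequalities, we find

$$2F_-\ge3B_--D. \tag{6}$$

By reflection, $B_+>0$ implies $2F_+\ge3B_+-D$, where $F_+$ is the weight of the observations at site $v$ with $e_j<0$. By Lemma 3, the observations counted in $F_-$ and $F_+$ belong to $I\setminus P$. The two groups are disjoint even if $u=v$, since their signs differ.

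If exactly one of $B_-$ and $B_+$ is positive, (6) or its reflection contradicts (4). If both are positive, then

$$3(B_-+B_+)-2D\le2F\le2(B_-+B_+)-D .$$

This gives $B_-+B_+\le D$, contradicting (5).

Hence $P\subset I$, and (4) gives $D\le0$. By Lemma 2c), all of $I$ lies at a site which is a barrier of both kinds. For $j\in I$ with $e_j\ne0$, Lemma 3 gives $b_j(e)\le0$. For $j\in I$ with $e_j=0$, all slopes vanish. So $P$ is empty, a contradiction.

b) A set which breaks the slope breaks the pair. If $I$ does not break the slope, then for every $e$ vanishing outside $I$, the level $\tilde\mu(e)$ is the WM of $e$ with weights $w_i$. This is zero if $w(I)<w(C)$. Otherwise it is at least $1/2$ when $e$ is the indicator of $I$. □

### 3.3 Calculation of the breakdown point

Let $k^*$ be the smallest size of a set which breaks $\tilde\beta$. We have $k^*\le n-1$, since the site of a single clean observation is a pivot. The minimum need not be attained by the heaviest observations, see Section 4.2. It can nevertheless be found greedily. The rule below is the one of Moore and Hodgson for minimizing the number of late jobs on one machine (Moore 1968), with the outliers in the role of the late jobs.

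Choose a site $p$ with $\Delta_p\ge0$, a site $\lambda\le p$, and an index $\rho$ with $x_\rho\ge t_p$. Put $\theta=(t_\lambda+x_\rho)/2$. The parameters $\lambda$ and $\rho$ serve only to control $\bar x$. Start with $G=\{i:x_i<t_\lambda\}$ and proceed as follows.

1. For $g=m,m-1,\dots,p+1$, add to $G$ a heaviest index $i\notin G\cup\{\rho\}$ with $x_i>t_g$, repeatedly, until
$$2a(\{i\in G:x_i>t_g\})\ge\Delta_g,\quad\text{with strict inequality if }t_g\ge\theta. \tag{7}$$
2. Add to $G$ a heaviest index $i\notin G\cup\{\rho\}$ with $x_i\ne t_p$, repeatedly, until
$$2a(G)\ge W-W_p. \tag{8}$$

"Heaviest" refers to the $a_i$. Nothing is added at a stage whose condition already holds. Let $\kappa(p,\lambda,\rho)$ be the final size of $G$, or $\infty$ if a required index is not available.

**Proposition 2** *Consider arbitrary positive weights and a fixed design with at least two sites.*

*a) At every sample, the breakdown point and the exact fit point of $(\tilde\mu,\tilde\beta)$ equal $\min\{k^*,k_l\}/n$.*

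*b) $k^*$ is the minimum of $\kappa(p,\lambda,\rho)$ over all admissible triples for the design and for its reflection.*

*c) $k^*$ and a breaking set of this size can be found with $O(n^3\log n)$ arithmetic operations and comparisons. If no set of observations on one side of a site $g$ has weight exactly $(W-W_g)/2$, then $O(n\log n)$ operations suffice.*

The condition in c) holds almost surely for slope weights with a joint density.

**Proof of Proposition 2.** a) This follows from Lemma 1 and Proposition 1b).

b) Let $G$ be the output of a successful run, and regard it as the set of outliers. It avoids site $p$ and the index $\rho$, and it contains everything left of $t_\lambda$. Hence $c_p>0$ and $\bar x\ge\theta$. Condition (8) gives $d_p\ge D$. Since

$$2c_{>g}-(W-W_g)=\Delta_g-2o_{>g}, \tag{9}$$

condition (7) excludes lower barriers $g>p$. Upper barriers $g<p$ are excluded by $\Delta_g>0$. Thus $p$ is a pivot, and $|G|\ge k^*$.

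Conversely, let $I$ be a breaking set of size $k^*$ with pivot $p$. After reflection we may assume $\Delta_p\ge0$. The vector in Proposition 1a) vanishes at site $p$, so by minimality $I$ avoids this site. Choose $t_\lambda=l$ and a clean index $\rho$ with $x_\rho=r$, so that $\theta=\bar x$.

Call a set *feasible* if it contains the starting set, avoids $\rho$ and site $p$, and satisfies (8) as well as (7) for all $g>p$. By (2) and (9), $I$ is feasible. We claim that, throughout the run, $G$ is contained in a feasible set $J$ of size $k^*$. Initially we can take $J=I$.

Suppose that $G\subset J$ violates the current condition. Since $J$ satisfies it, $J\setminus G$ contains an index $j$ which is eligible at this stage. The algorithm can therefore choose an index $i$, and $a_i\ge a_j$. If $i\notin J$, replace $j$ by $i$ in $J$. The earlier conditions still hold, because $G$ satisfies them. The current and all later conditions involve sums over ranges containing both $i$ and $j$, so they also still hold. This proves the claim, and $\kappa(p,\lambda,\rho)\le k^*$.

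c) For fixed $\lambda$ and $\rho$, the stages of step 1 do not depend on $p$. One pass from right to left, with the eligible indices in a heap, thus serves all $p$.

For step 2, keep the indices outside $G\cup\{\rho\}$ in a balanced search tree ordered by weight, storing the size and weight of each subtree. For each $p$, remove the indices at site $p$, find the required number of additions by one descent, and put the indices back. Altogether this takes $O(n\log n)$ operations, and there are at most $n^2$ pairs $(\lambda,\rho)$. Repeating the best run produces the set.

Under the additional condition, equality never occurs in the definition of a barrier or in (7), so $\bar x$ plays no role. The proof of b) then applies with an empty starting set and no excluded index. One pass in each direction suffices. □

### 3.4 Distinct design points

Now let $m=n$, so that sites and indices coincide. For a clean index $p$, the condition $d_p\ge D$ becomes

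$$2a(I)+a_p\ge W. \tag{10}$$

The weights are *unimodal* if they are first non-decreasing and then non-increasing. This covers weights obtained from any unimodal kernel, also for irregular designs and for windows truncated at a boundary.

For unimodal weights, choose a block $I^*=\{f,\dots,q\}$ carrying the $k_s$ largest weights. Let $L$ and $R$ be the total weights to its left and right. Reflecting if necessary, assume $L\le R$. Then $q<n$, because $k_s<n$.

**Proposition 3** *Let the design points be distinct, and put $k=k_s$.*

*a) For arbitrary positive weights, $k^*\in\{k_s,k_s+1\}$.*

*b) Let the slope weights be unimodal with $2R+a_{[1]}\ne W$. Then $k^*=k_s$ if and only if at least one of the following holds:*

$$\text{(i) }\ 2A_k+a_{q+1}\ge W,\qquad\text{(ii) }\ 2A_{k+1}-a_q\ge W,\qquad\text{(iii) }\ 2R+a_{[1]}<W .$$

In the boundary case excluded in b), the value is given by Proposition 2. For the example in Section 2.3, part a) lowers the upper bound from $q/n$ to $2/n$ whenever $q\ge2$.

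**Proof of Proposition 3.** a) If $I$ has a pivot, (10) gives $W\le A_{|I|}+A_{|I|+1}$, so $|I|\ge k_s$. This is the lower bound of FEG.

The $k_s+1$ heaviest observations carry more than half of the weight and occupy at least two sites. If they form a proper subset, they have a pivot by Lemma 2c). If not, they trivially break the slope.

b) By Lemma 2b), once (10) holds we need to look for obstructing barriers only at outliers.

Suppose (i), and take $I=I^*$ and $p=q+1$. By (3), an upper barrier $j\in I^*$ requires $L\ge R+A_k-a_j$. Hence

$$\text{under (i), }q+1\text{ is a pivot of }I^*,\text{ unless }k=1\text{ and }L=R. \tag{11}$$

The exception implies $2R+a_{[1]}=W$, so it does not occur in b).

If (i) fails, then $a_{q+1}<a_{[k+1]}$, and unimodality gives $f>1$ and $a_{f-1}=a_{[k+1]}$.

- Under (iii), no $j\in I^*$ is a lower barrier for $I^*$. So $f-1$ is a pivot of $I^*$.
- Under (ii), the set $I=\{f-1,\dots,q-1\}$ satisfies (10) with $p=q$. Each $j\in I$ has $c_{<j}<L\le R<c_{>j}$ and is not an upper barrier. So $q$ is a pivot.

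Conversely, let (i)–(iii) fail, and suppose that a set $I$ of size $k$ has a pivot $p$. Put $S=I\cup\{p\}$. For every $j\in S$, (10) gives

$$W\le a(I)+a(S)\le2A_k+a_j .$$

Since (i) fails and $a_j\le a_{q+1}$ for $j>q$, we obtain $S\subset\{1,\dots,q\}$.

Choose $h\in I^*$ with $a_h=a_{[1]}$. Then $2c_{>h}\ge2R>W-a_h$, so $h$ is a lower barrier. It follows that $h\le p\le q$, and hence $a_p\ge a_q$. Now (10) gives $W\le2a(S)-a_p\le2A_{k+1}-a_q$. This is (ii), a contradiction. □

## 4 Application to filters

### 4.1 Filters with arbitrary delay

In time series filtering, the weights depend on the distance of the index $i$ from a position $h$ in the window. Monotonic weights correspond to $h=1$ or $h=n$, and symmetric bell-shaped weights to $h=(n+1)/2$. Other values of $h$ describe filters with intermediate delay.

A filter reports only the level, so we also ask when $\tilde\mu$ alone breaks down. For fixed weights, the level is an affine function of the target point $x$ with slope $\tilde\beta$. A non-zero line has at most one root. Hence the level alone has breakdown point $\min\{k^*,k_l\}/n$ for all but at most one $x$. Part b) of the next result shows that the target of a filter is not this exceptional point.

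**Proposition 4** *Let $n\ge4$ and let the design points be distinct. Let $a_i=K(|i-h|)$, where $K$ is positive and non-increasing, $1\le h\le n$, and $2h$ is an integer.*

*a) We have $k^*=k_s$, with one exception: if $k_s=1$, $n$ is odd, $h=(n+1)/2$ and $x_h=(x_1+x_n)/2$, then $k^*=2$.*

*b) Suppose also that $h$ is an integer, $x=x_h$, and $w_i$ depends only on $|i-h|$. Then the breakdown point and the exact fit point of $\tilde\mu$ alone equal $\min\{k^*,k_l\}/n$.*

**Proof of Proposition 4.** By reflection, assume $h\le(n+1)/2$.

a) Let $I^*=\{f,\dots,q\}$ consist of the $k_s$ indices nearest to $h$, preferring the smaller index in a tie. The map $i\mapsto2h-i$ preserves the weights, and it sends the indices left of $I^*$ injectively to indices right of $I^*$. Therefore $L\le R$ and $a_{q+1}=a_{[k_s+1]}$, so (i) holds. By (11), $q+1$ is a pivot unless $k_s=1$ and $L=R$.

In that remaining case the map is onto, so $n$ is odd and $I^*=\{h\}$ is the central index. Both neighbours of $h$ satisfy (10). Site $h$ is a lower barrier if and only if $x_h\ge(x_1+x_n)/2$, and an upper barrier if and only if $x_h\le(x_1+x_n)/2$. If it is not both, one of the neighbours is a pivot, and after reflection we may take it to be $h+1$.

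If it is both, $\{h\}$ has no pivot. No other singleton $\{j\}$ has one either, since $n\ge5$ gives $2a_j+a_p\le2a_{h+1}+a_h<W$ for all $p\ne j$. So $k^*\ge2$. The set $\{h-1,h\}$ satisfies (10) with $p=h+1$, and both of its members have $c_{<j}<c_{>j}$. Thus $h+1$ is its pivot, and $k^*=2$.

b) A set of size less than $\min\{k^*,k_l\}$ does not break the pair. If $k_l<k^*$, the $k_l$ observations with the largest level weights do not break the slope, and so they break the level.

It remains to break the level with $k^*$ outliers. In each case of a) we found a block of this size which contains $h$ and has its right neighbour as a pivot. Proposition 1a) gives $e\le0$, supported on this block, with $e_h<0$ and $\tilde\beta(e)>0$. Then

$$e_i-(x_i-x_h)\tilde\beta(e)<0\qquad\text{for all }i\ge h .$$

These indices carry more than half of the level weight, so $\tilde\mu(e)<0$. □

The exception in a) corrects Proposition 2 of FEG. Take $x_i=i$ and the weights $(1,2,4,2,1)$ for both slope and level. Then $k_s=1$ and $k_l=2$, but the breakdown point is $2/5$ rather than $1/5$. Indeed, $e=(0,0,M,0,0)$ has inner medians $(0,M/2,0,-M/2,0)$, and the fitted line is zero. The exception is caused by the midpoint rule.

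### 4.2 Further examples

*The heaviest observations need not be the most harmful.* Take eleven distinct design points with slope weights

$$(10,\,10,\,16,\,5,\,5,\,5,\,5,\,5,\,5,\,16,\,8),$$

so that $W=90$ and $k_s=3$. The heaviest triples are $\{1,3,10\}$ and $\{2,3,10\}$. For both, $D=6$, site 3 is a lower barrier and site 10 is an upper barrier. The clean weights between these sites equal $5<D$, so neither triple breaks the slope. The lighter triple $\{3,10,11\}$ has $D=10$ and pivot 2. Hence $k^*=3$.

*With replications, barriers change the breakdown point by a fixed fraction.* Take five sites with $N$ observations each, where $N$ is divisible by 4. Give each observation at sites $1,\dots,5$ the weight $1,1,1,3,2$, respectively, for both slope and level. Then $W=8N$, and we consider the possible pivots in turn.

- A pivot $p\le3$ requires outlier weight $7N/2$, and hence at least $5N/4$ outliers. This number suffices for $p=3$, since $\Delta_3>0>\Delta_4$ rules out obstructing barriers.
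- The pivot $p=4$ requires weight $5N/2$ outside site 4, and hence at least $3N/2$ outliers.
- The pivot $p=5$ requires weight $3N$, which the $N$ observations at site 4 could supply. However, site 4 is an upper barrier unless there are at least $N/2$ outliers to its left. So at least $N/2+(5N/2)/3=4N/3$ outliers are needed.

Since $k_l=3N/2$, the breakdown point is exactly 25% for all such $N$. Ignoring the barriers would give 20%. The formula $\min\{k_s,k_l\}/n$ gives 30%, so the lower bound of FEG does not extend to replicated designs.

*The exceptional target point can occur.* Take equal weights and the design $(-1,0,0,0,1)$. One outlier at either end breaks the slope. It does not affect the level at $x=0$, because the three central slope-corrected observations are unchanged. A single central outlier has no pivot and does not break the pair. So one outlier can break the pair, but not the level at $0$.

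## 5 Conclusions

For a fixed design and fixed positive weights, the outlier patterns which break down a weighted repeated median line are exactly those that have a pivot or carry at least half of the level weight. The criterion can be checked in linear time and does not require outlier patches to be separated. It leads to the exact breakdown and exact fit point in polynomial time, with or without replications. Candidate weighting schemes can thus be compared by their actual robustness rather than by bounds.

We have not treated outliers in the design variable, data-dependent weights or local polynomials of higher degree. For general weights, the breakdown point of the level alone is determined here at all target points except possibly one.
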